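# Doubly Exponential Lower Bounds on the Order of Optimality Conditions for Periodic Control Problems with Non-unique Extremals

Claude

*Autonomous unpublished manuscript*

**Abstract**—Gavriel and Vinter showed that an extremal lying in a family of extremals of equal cost is locally optimal if, under Legendre and controllability hypotheses, the second variation is coercive transversally to the family. We ask what order of variation is needed when coercivity is lost in a single transversal direction and the other hypotheses are retained. We construct problems of period $2\pi$, with 17 states, quadratic dynamics and quartic running cost, in which an explicit extremal is locally optimal exactly when a quadratic Diophantine equation has no solution. With $m$ controls and bounded integer coefficients, the order at which optimality is decided can be doubly exponential in $m$. For quartic polynomials in $m$ variables it is at most singly exponential. With 33 controls, the order can be exponential in the magnitude of the coefficients, and recognizing non-optimality is NP-hard when the coefficients are written in binary.

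## I. INTRODUCTION

Second order tests for local optimality must allow for null directions of the second variation whenever an extremal is not isolated. Gavriel and Vinter [1], [2] give a test for the case in which every null direction is tangent to a family of extremals of equal cost. The next case is that of just one further null direction. Only one scalar variable then remains to be examined. For polynomial data of low degree, one might expect variations of moderate order to settle the matter.

We show that this expectation is false. The required order can be doubly exponential in the number of controls, although the number of states, the degree, the period and the coefficients remain bounded. One of our problems has 85 controls and requires an order greater than $10^{48}$. The examples also show that the existence of a family large enough for the test of [1] can be an arithmetic question, such as the insolubility of $X^2-bZ^2=-1$.

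The second order theory of periodic problems is well developed; see [3], [4]. More is known about higher orders in finite dimensions. If a polynomial of degree $d\ge2$ in $n$ variables has no local minimum at a point, then it decreases by at least a constant times $\delta^R$ within distance $\delta$, where $R=d(3d-3)^{n-1}$. This follows by applying the gradient inequality of D'Acunto and Kurdyka [5] along a curve of steepest descent. Gabrielov [6] proved a singly exponential bound for the order of vanishing of a polynomial along a trajectory of a polynomial vector field. Neither bound depends on the coefficients. For control problems with bounded data, the best lower bounds known to us are the singly exponential ones inherited from polynomials [7]. Local optimality for quartic polynomials is NP-hard to decide [8], but it is decidable in polynomial time in each fixed dimension [9]. We show that periodic control problems admit neither a singly exponential bound nor a bound independent of the coefficients, and that they are hard in fixed dimension.

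Diophantine equations were encoded in partial differential equations by Denef and Lipshitz [10], and Korda [11] has proved that Lyapunov stability is undecidable. Our setting has one independent variable, a fixed finite horizon and a finite dimensional null space. The ingredients are classical: Halphen's differential equations for theta functions, Gauss's arithmetic-geometric mean, and the counting of solutions by a Fourier coefficient, as in the circle method. Forcing large solutions of Pell's equation by prime power coefficients is a device used by Lagarias [12]; see also [13]. Our contribution is to realize these mechanisms exactly in a regular control problem.

We consider the problem

$$
(P)\quad\begin{cases}\text{minimize } J(x,u)=\int_0^{2\pi}L(x(t),u(t))\,dt\\
\text{over } x\in W^{1,1}([0,2\pi];\mathbb R^n),\ u\in L^\infty([0,2\pi];\mathbb R^m)\\
\text{such that }\dot x=f(x,u)\ \text{a.e.},\quad x(0)=x(2\pi).\end{cases}
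$$

Pairs satisfying the constraints are *admissible processes*. Put $H=p^Tf+L$. An admissible process $(\bar x,\bar u)$ is an *extremal* if some periodic costate $p$ satisfies $-\dot p=H_x$ and $H_u=0$ along it.

A process is *within $\delta$* of the extremal if each coordinate of $(x-\bar x,u-\bar u)$ has $L^\infty$ norm at most $\delta$. Let $V(\delta)$ be the infimum of $J(x,u)-J(\bar x,\bar u)$ over admissible processes within $\delta$. The extremal is a *local minimizer* if $V(\delta)=0$ for some $\delta>0$.

A *variation* is a pair $(y,\tilde u)$ with $\tilde u\in L^2$, $\dot y=f_xy+f_u\tilde u$ and $y(0)=y(2\pi)$. With derivatives evaluated along the extremal, set

$$
J_A(y,\tilde u)=\tfrac12\int_0^{2\pi}\big(y^TH_{xx}y+2y^TH_{xu}\tilde u+\tilde u^TH_{uu}\tilde u\big)dt,\qquad
\|(y,\tilde u)\|^2=|y(0)|^2+\|\tilde u\|_2^2 .
$$

Suppose that the extremal belongs to a smooth family $\mathcal F$ of extremals of equal cost. Let $\mathcal S$ be the space of variations for which $y(0)$ is orthogonal to the derivatives of the initial state with respect to the parameters of $\mathcal F$. For $(P)$, the test of [1] requires that, for some $\gamma>0$,

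$$
J_A(y,\tilde u)\ge\gamma\|(y,\tilde u)\|^2\quad\text{on }\mathcal S. \tag{T}
$$

We say that the *defect is one* if $J_A\ge0$ on all variations, the null space of $J_A$ meets $\mathcal S$ in a line, and the inequality in (T) holds on a closed hyperplane of $\mathcal S$.

## II. MAIN RESULTS

Throughout, $C$ denotes a sufficiently large absolute constant, and $K$ a constant that may depend on the problem. Both may change from line to line. All our problems satisfy the following.

**Hypotheses.**

- **(A1)** $n=17$. The functions $f$ and $L$ are polynomials with integer coefficients, of degrees at most 2 and 4 respectively.
- **(A2)** The coordinates of $(\bar x,\bar u)$ are bounded by 1 in absolute value. Along this extremal, $H_{uu}\ge\epsilon I$ for some $\epsilon>0$, and $(f_x,f_u)$ is controllable.
- **(A3)** The extremal and its time translates lie in an analytic six parameter family $\mathcal F$ of extremals with zero cost and zero costate. The defect is one.

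The *height* $h$ is the largest absolute value of a coefficient of the data. We write $\operatorname{dist}(x,\mathcal F)$ for the $L^\infty$ distance from $x$ to the state trajectories of $\mathcal F$.

**Definition.** Let $(P_-)$ and $(P_+)$ satisfy (A1)–(A3) with the same dynamics, extremal and family, and with running costs $L_-$ and $L_+$. They form a *pair of order $\nu$* if the following hold.

(a) For $(P_-)$,
$$
-(C\delta)^\nu\le V(\delta)\le-(\delta/C)^\nu\qquad\text{for }0<\delta\le (h+m)^{-4}/C. \tag{1}
$$

(b) For $(P_+)$, the extremal is a minimizer, and $\nu$ is the least exponent for which $J(x,u)\ge K^{-1}\operatorname{dist}(x,\mathcal F)^\nu$ holds, with some $K$, for all admissible processes sufficiently near the extremal.

**Theorem 1 (Bounded coefficients).** *For every integer $\lambda\ge1$ there is a pair with $m=8\lambda+37$ controls, height at most $C$, and order*
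$$
\nu=\Big\lceil(3+2\sqrt2)^{2^\lambda}\Big\rceil .
$$

**Theorem 2 (Fixed dimension).** *Let $m=33$.*

*(i) For every $B\ge50$ there is a pair of height at most $CB$ and finite order $\nu\ge e^{B/400}/(2B)$.*

*(ii) For problems satisfying (A1)–(A3), with coefficients written in binary, it is NP-hard to decide whether an explicitly given extremal fails to be a local minimizer.*

**Corollary.** *For each pair constructed for Theorem 1 or Theorem 2(i) there is a monomial $\varphi(x)$, whose derivatives of all orders less than $\nu-2$ vanish along $\mathcal F$, such that the extremal is a local minimizer for $L_-+\varphi$ and is not one for $L_+-\varphi$.*

Consider any test that is valid for all polynomial data and uses only derivatives of the data of order less than $\nu-2$ along $\mathcal F$. By the corollary, it can neither confirm optimality for $(P_+)$ nor refute it for $(P_-)$.

Estimate (1) also limits numerical comparison of costs. The extremal of $(P_-)$ is not locally optimal, yet no process within $(h+m)^{-4}/C$ of it lowers the cost by more than $2^{-\nu}$. In Theorem 1 this quantity is triply exponentially small in $m$.

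## III. EXAMPLE

One construction gives all these results. Fix non-zero integers $a,b,c$, an integer $k\ge0$, and $r\in\{1,4\}$. Put
$$
(\omega_1,k_1,r_1)=(a,0,1),\qquad(\omega_2,k_2,r_2)=(b,k,r),\qquad M=\max(|a|,|b|,k).
$$
Identify $\mathbb C$ with $\mathbb R^2$. The state is
$$
x=(\xi,w,z)\in\mathbb R\times\mathbb C^8,\qquad \xi=(\rho,\mu_1,\sigma_1,d_1,\mu_2,\sigma_2,d_2),
$$
where only $\rho$ is real. The control is $u=(g,v)$. Here $g\in\mathbb R\times\mathbb C^8$, and $v$ consists of the complex variables
$$
U_j,\qquad P_{j,l},\ Q_{j,l}\ \ (0\le l\le k_j),\qquad s_j\qquad(j=1,2).
$$
Thus $m=4k+33$. With $G=(s_1-1)(s_2-1)$, the dynamics are

$$
\begin{aligned}
\dot\rho&=g_\rho, & \dot\mu_j&=i\omega_j(d_j+8\sigma_j)\mu_j+g_{\mu_j},\\
\dot\sigma_j&=i\omega_j(2\sigma_j^2+2\rho\mu_j)+g_{\sigma_j},\quad & \dot d_j&=i\omega_j(4\sigma_jd_j-32\rho\mu_j)+g_{d_j},\\
\dot w&=icw+g_w, & \dot z&=icz-w+G+g_z .
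\end{aligned}\tag{2}
$$

We abbreviate the first two lines to $\dot\xi=F(\xi)+g_\xi$. Let $R(x,v)$ be the vector with the following entries for $j=1,2$, where the index $j$ is suppressed on the variables:

$$
\begin{gathered}
U^2-d^2-64\rho\mu,\qquad P_0^2-U,\qquad 2Q_0^2-U-d,\\
2P_{l+1}-P_l-Q_l,\qquad Q_{l+1}^2-P_lQ_l\qquad(0\le l<k_j),\\
s^2-P_{k_j}\ \text{ if }r_j=1,\qquad s-P_{k_j}^2\ \text{ if }r_j=4 .
\end{gathered}\tag{3}
$$

Problems $(P_\pm)$ have dynamics (2), periodic boundary conditions, and running costs
$$
L_\pm=4|g|^2+4|R(x,v)|^2\pm|w|^2 .
$$
Their costs are denoted by $J_\pm$. Hypothesis (A1) holds. The entries of $R$ have no constant terms, and each variable occurs in at most three of them. Hence $h\le C\max(|a|,|b|,|c|)$, independently of $k$. Also $M\le h+m$.

The family $\mathcal F$, with parameters $(\beta_1,\beta_2,z_0)\in\mathbb C^3$, is
$$
\rho=\sigma_j=w=0,\quad d_j=1,\quad \mu_j=\beta_je^{i\omega_jt},\quad z=z_0e^{ict},\quad g=0,\quad v=(1,\dots,1).
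$$
The nominal process $(\bar x,\bar u)$ is the member with parameters $(1,1,0)$.

Let $S_1$ be the set of positive squares and $S_4$ the set of positive integers. Consider the equation
$$
aX^2+2^kbY=c,\qquad X\in\{1,2,\dots\},\quad Y\in S_r. \tag{E}
$$
When it is soluble, let $N\ge2$ be the least value of $X^2+2^kY$ over its solutions.

**Theorem 3.** *Problems $(P_\pm)$ satisfy (A1)–(A3).*

*(i) If (E) has no solution, then $(\bar x,\bar u)$ is a local minimizer for both problems. Moreover, $\mathcal F$ extends near $(\bar x,\bar u)$ to a seven parameter family of extremals of zero cost for which (T) holds.*

*(ii) If (E) has a solution, then the problems form a pair of order $2N$. In particular, $(\bar x,\bar u)$ is not a local minimizer for $(P_-)$.*

We prove this in Subsections A–D, and deduce Theorems 1 and 2 in Subsection E.

### A. Necessary conditions

Along any admissible process with $g=0$, $R=0$ and $w=0$, the function $L_\pm$ and its first derivatives vanish. Such a process is therefore an extremal with $p=0$ and zero cost. This applies to every member of $\mathcal F$. Time translation only changes the parameters of $\mathcal F$.

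Along the nominal process, $R_v$ is a constant triangular complex matrix with diagonal entries in $\{1,2,4\}$. In real coordinates, $H_{uu}=8\operatorname{diag}(I,R_v^TR_v)$, which is positive definite. The linearization is controllable because $f_g=I$. This proves (A2).

### B. A seven parameter family of admissible processes

For small $q\in\mathbb C$ let
$$
\theta_2=\sum_{l\in\mathbb Z}q^{(l+1/2)^2},\qquad \theta_3=\sum_{l\in\mathbb Z}q^{l^2},\qquad \theta_4=\sum_{l\in\mathbb Z}(-1)^lq^{l^2}.
$$
The function $\theta_2^4=16q+\cdots$ is holomorphic. Put $D=q\,d/dq$ and $\psi_j=D(\theta_j^4)/\theta_j^4$. We use the identities of Jacobi and Gauss [14, Ch. 2],
$$
\theta_3^4=\theta_2^4+\theta_4^4,\qquad 2\theta_3(q^2)^2=\theta_3(q)^2+\theta_4(q)^2,\qquad \theta_4(q^2)^2=\theta_3(q)\theta_4(q). \tag{4}
$$
We also use the differential relations of Jacobi and Halphen ([15]; an equivalent system is the signature 2 case of [16, Theorem 2.3]),
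$$
\psi_2-\psi_3=\theta_4^4,\qquad\psi_3-\psi_4=\theta_2^4,\qquad D(\psi_j+\psi_l)=\psi_j\psi_l\quad(j\ne l). \tag{5}
$$
Define
$$
\Sigma=\tfrac14\psi_3,\qquad \Delta=\theta_4^4-\theta_2^4=\psi_2+\psi_4-2\psi_3,\qquad \Omega=\tfrac1{16}\theta_2^4\theta_4^4 .
$$
By (5), $2D\psi_3=\psi_3^2+(\psi_2-\psi_3)(\psi_3-\psi_4)$. By the definition of $\psi_j$, we have $D\Delta=\psi_4\theta_4^4-\psi_2\theta_2^4$ and $D\Omega=(\psi_2+\psi_4)\Omega$. These relations give
$$
D\Sigma=2\Sigma^2+2\Omega,\qquad D\Delta=4\Sigma\Delta-32\Omega,\qquad D\Omega=(\Delta+8\Sigma)\Omega . \tag{6}
$$
The first identity of (4) gives
$$
\theta_3^8=\Delta^2+64\Omega,\qquad 2\theta_4^4=\theta_3^4+\Delta. \tag{7}
$$
Note that $\Sigma(0)=0$, $\Delta(0)=1$, and $\Omega(q)=qW(q)$ with $W(0)=1$. In particular, $\Omega$ has a local inverse with real Taylor coefficients.

Take $\alpha=(\rho_0,\beta_1,\beta_2,z_0)\in\mathbb R\times\mathbb C^3$ within distance $1/C$ of $\alpha^0=(0,1,1,0)$. Put
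$$
\zeta_j=\Omega^{-1}(\rho_0\beta_j),\qquad q_j(t)=\zeta_je^{i\omega_jt}.
$$
Define $(x^\alpha,u^\alpha)$ by $g=0$ and
$$
\begin{gathered}
\rho=\rho_0,\qquad\sigma_j=\Sigma(q_j),\qquad d_j=\Delta(q_j),\qquad\mu_j=\beta_je^{i\omega_jt}\,W(q_j)/W(\zeta_j),\\
U_j=\theta_3(q_j)^4,\quad P_{j,l}=\theta_3(q_j^{2^l})^2,\quad Q_{j,l}=\theta_4(q_j^{2^l})^2,\quad s_j=\theta_3(q_j^{2^{k_j}})^{r_j},\\
w=\kappa e^{ict},\qquad z=e^{ict}\Big(z_0+\int_0^t\big(e^{-ict'}G^\alpha(t')-\kappa\big)dt'\Big).
\end{gathered}
$$
Here $G^\alpha=(s_1-1)(s_2-1)$ and $\kappa=\kappa(\alpha)=\langle e^{-ict}G^\alpha\rangle$, where $\langle\cdot\rangle$ denotes the mean over $[0,2\pi]$.

**Lemma 1.** *The process $(x^\alpha,u^\alpha)$ is admissible, depends analytically on $\alpha$, and is within $C|\alpha-\alpha^0|$ of $(\bar x,\bar u)$. It satisfies $R=0$ and $J_\pm=\pm2\pi|\kappa|^2$, and it belongs to $\mathcal F$ when $\rho_0=0$.*

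*If (E) has no solution, then $\kappa\equiv0$. Otherwise:*

1. *$|\kappa(\alpha)|\le(C|\rho_0|)^N$;*
2. *$\kappa(\rho_0,1,1,0)\ge(\rho_0/2)^N$ for $0<\rho_0\le1/C$;*
3. *$|\kappa(\alpha)|\ge|\rho_0|^N/K$ for $|\alpha-\alpha^0|\le1/K$.*

*Proof.* We have $\rho_0\mu_j=\Omega(q_j)$ and $1+DW/W=\Delta+8\Sigma$. On functions of $q_j(t)$, time differentiation acts as $i\omega_jD$. Hence (6) gives the first two lines of (2). The last line holds by construction, and the choice of $\kappa$ makes $z$ periodic. Identities (4) and (7) give $R=0$, and the value of the cost follows. Analyticity and the case $\rho_0=0$ are clear from the formulas.

After increasing $C$, we have $|\zeta_j|\le2|\rho_0|\le\frac12$. The distance bound holds with an absolute constant because $|q_j^{2^l}|\le|\zeta_j|$ and only finitely many fixed holomorphic functions are involved.

Let $\tau_r(Y)$ be the number of representations of $Y\ge1$ as a sum of $r$ squares of integers. By Lagrange's four square theorem, $\tau_r(Y)>0$ exactly when $Y\in S_r$. Expanding $G^\alpha$ and averaging term by term gives
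$$
\kappa(\alpha)=\sum_{(X,Y)\text{ solves (E)}}2\tau_r(Y)\,\zeta_1^{X^2}\zeta_2^{2^kY}. \tag{8}
$$
The sum is empty if (E) has no solution.

Otherwise, each monomial in (8) has modulus at most $(4|\rho_0|)^N2^{-X^2-Y}$. Hence $|\kappa|\le\theta_3(\frac12)^5(4|\rho_0|)^N$, which proves assertion 1.

If $\beta_1=\beta_2=1$ and $0<\rho_0\le 1/C$, then $\zeta_1=\zeta_2\ge\rho_0/2$. All terms of (8) are then positive, which proves assertion 2.

Finally, $\zeta_j/\rho_0$ extends analytically, with value 1 at $\alpha^0$. So $\kappa/\rho_0^N$ extends analytically too. Its value at $\alpha^0$ is the sum of $2\tau_r(Y)$ over the solutions attaining $N$, which is positive. This proves assertion 3. ∎

### C. Second order conditions

Since $G$ vanishes to second order at the nominal control, the linearized dynamics split into two independent systems. The next lemma treats both.

**Lemma 2.** *(a) Let $y$ be a periodic solution of $\dot y=F'(\bar\xi)y+\eta$ with $y_\rho(0)=y_{\mu_1}(0)=y_{\mu_2}(0)=0$. Then $\|y\|_\infty\le CM^3\|\eta\|_2$.*

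*(b) Let $(y_w,y_z)$ be a periodic solution of*
$$
\dot y_w=icy_w+\eta_w,\qquad\dot y_z=icy_z-y_w+\eta_z .
$$
*Then $\|y_w\|_2\le\|(\eta_w,\eta_z)\|_2$. If $y_z(0)=0$, then also $\|(y_w,y_z)\|_\infty\le C\|(\eta_w,\eta_z)\|_2$.*

*Proof.* (a) Put $\varepsilon=\|\eta\|_2$. Since $\dot y_\rho=\eta_\rho$, we have $\|y_\rho\|_\infty\le C\varepsilon$. Fix $j$, suppress it, and put $\chi=e^{-i\omega t}y_\mu$. Then
$$
\begin{aligned}
\dot y_\sigma&=2i\omega e^{i\omega t}y_\rho+\eta_\sigma,\\
\dot y_d&=4i\omega y_\sigma-32i\omega e^{i\omega t}y_\rho+\eta_d,\\
\dot\chi&=i\omega(y_d+8y_\sigma)+e^{-i\omega t}\eta_\mu .
\end{aligned}
$$
Average the last two equations, using periodicity and $|\omega|\ge1$. This gives $|\langle y_\sigma\rangle|+|\langle y_d\rangle|\le C\varepsilon$. Now integrate the three equations in turn, using these means and $\chi(0)=0$. We obtain
$$
\|y_\sigma\|_\infty\le CM\varepsilon,\qquad\|y_d\|_\infty\le CM^2\varepsilon,\qquad\|\chi\|_\infty\le CM^3\varepsilon .
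$$

(b) Put $\chi=e^{-ict}y_w$, so that $\dot\chi=e^{-ict}\eta_w$. Wirtinger's inequality gives $\|\chi-\langle\chi\rangle\|_2\le\|\eta_w\|_2$. Periodicity of $e^{-ict}y_z$ gives $\langle\chi\rangle=\langle e^{-ict}\eta_z\rangle$, so $2\pi|\langle\chi\rangle|^2\le\|\eta_z\|_2^2$. The first assertion follows by orthogonality. The second follows by integrating the equations for $\chi$ and $e^{-ict}y_z$. ∎

For a trajectory write $\Pi x=(\rho(0),\mu_1(0),\mu_2(0),z(0))$, and use the same notation for variations. Note that $\Pi x^\alpha=\alpha$.

Let $\mathbf y=(y,\tilde g,\tilde v)$ be a variation and put $\tilde R=R_xy+R_v\tilde v$. Then
$$
J_A(\mathbf y)=4\|\tilde g\|_2^2+4\|\tilde R\|_2^2\pm\|y_w\|_2^2 ,
$$
and $\|y_w\|_2\le\|\tilde g\|_2$ by Lemma 2(b). Hence $J_A\ge3\|\tilde g\|_2^2+4\|\tilde R\|_2^2$, and the null space of $J_A$ is $\mathcal K=\{\tilde g=0,\ \tilde R=0\}$. Lemma 2 and the invertibility of $R_v$ give
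$$
\|\mathbf y\|^2\le KJ_A(\mathbf y)\qquad\text{if }\Pi y=0. \tag{9}
$$
Thus $\Pi$ is injective on $\mathcal K$. The derivatives of $(x^\alpha,u^\alpha)$ at $\alpha^0$ lie in $\mathcal K$ and realize every value of $\Pi$. So they span $\mathcal K$, and $\dim\mathcal K=7$.

Let $\mathcal S'$ consist of the variations whose initial state is orthogonal to the initial states of all elements of $\mathcal K$. Given $\mathbf y\in\mathcal S'$, choose $\mathbf y'\in\mathcal K$ with $\Pi y'=\Pi y$. Finite dimensionality and orthogonality give
$$
\|\mathbf y'\|\le K|y'(0)|\le K|y(0)-y'(0)|\le K\|\mathbf y-\mathbf y'\| .
$$
By (9),
$$
\|\mathbf y\|^2\le K\|\mathbf y-\mathbf y'\|^2\le KJ_A(\mathbf y-\mathbf y')=KJ_A(\mathbf y).
$$
So $J_A$ is coercive on $\mathcal S'$. The tangents to $\mathcal F$ span a six dimensional subspace of $\mathcal K$. Hence $\mathcal S'$ is a closed hyperplane of $\mathcal S$, and $\mathcal S\cap\mathcal K$ is a line. This completes the proof of (A3).

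If (E) has no solution, then $w^\alpha=0$ for all $\alpha$. By Subsection A, the processes $(x^\alpha,u^\alpha)$ are then extremals of zero cost. For this larger family, (T) is exactly the coercivity on $\mathcal S'$ just proved.

### D. Higher order behaviour

We now compare an arbitrary nearby process with one of the processes of Lemma 1.

**Lemma 3.** *Let $(x,u)$ be admissible and within $\delta\le M^{-4}/C$ of $(\bar x,\bar u)$. Put $\alpha=\Pi x$ and $\mathcal E=(\|g\|_2^2+\|R(x,v)\|_2^2)^{1/2}$. Then $\|x-x^\alpha\|_\infty\le CM^3\mathcal E$, and*
$$
J_-(x,u)\ge\mathcal E^2-4\pi|\kappa(\alpha)|^2,\qquad J_+(x,u)\ge\mathcal E^2+\pi|\kappa(\alpha)|^2. \tag{10}
$$

*Proof.* By Lemma 1, $(x^\alpha,u^\alpha)$ is within $C\delta$ of the nominal process. Put $y=\xi-\xi^\alpha$. Since $F$ is quadratic,
$$
\dot y=F'(\bar\xi)y+\eta,\qquad \eta=g_\xi+\Big[F'\Big(\frac{\xi+\xi^\alpha}2\Big)-F'(\bar\xi)\Big]y .
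$$
Thus $\|\eta\|_2\le\mathcal E+CM\delta\|y\|_\infty$. Apply Lemma 2(a). The restriction on $\delta$ lets us absorb the last term, and gives
$$
\|\xi-\xi^\alpha\|_\infty\le CM^3\mathcal E. \tag{11}
$$

Next, at almost every time, subtract $R(x^\alpha,v^\alpha)=0$ from $R=R(x,v)$. All components of $v$ and $v^\alpha$ are within $C\delta$ of 1. Fix $j$ and put
$$
\varepsilon_l=\max(|P_l-P_l^\alpha|,\ |Q_l-Q_l^\alpha|).
$$
Factoring the differences of squares in the first line of (3) gives $|U-U^\alpha|+\varepsilon_0\le C(|R|+|y|)$. The second line gives
$$
\begin{aligned}
2|P_{l+1}-P_{l+1}^\alpha|&\le2\varepsilon_l+|R|,\\
|Q_{l+1}+Q_{l+1}^\alpha|\,|Q_{l+1}-Q_{l+1}^\alpha|&\le(|P_l|+|Q_l^\alpha|)\varepsilon_l+|R| .
\end{aligned}
$$
Hence $\varepsilon_{l+1}\le(1+C\delta)\varepsilon_l+|R|$. Since $k\delta\le1$, iteration and the last line of (3) yield $|s_j-s_j^\alpha|\le C(M|R|+|y|)$.

Both factors of $G$ and of $G^\alpha$ have modulus at most $C\delta$. With (11), this gives
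$$
\|G-G^\alpha\|_2\le C\delta M^3\mathcal E\le\mathcal E/5 ,
$$
provided the constant in the restriction on $\delta$ is large enough.

Apply Lemma 2(b) to $(w-w^\alpha,z-z^\alpha)$, with $\eta_w=g_w$ and $\eta_z=g_z+G-G^\alpha$. Together with (11), it gives the asserted bound on $x-x^\alpha$. It also gives $\|w-w^\alpha\|_2\le\frac65\mathcal E$. Since $\|w^\alpha\|_2^2=2\pi|\kappa|^2$, we obtain
$$
\pi|\kappa|^2-\tfrac32\mathcal E^2\le\|w\|_2^2\le4\pi|\kappa|^2+3\mathcal E^2 .
$$
Now (10) follows from $J_\pm=4\mathcal E^2\pm\|w\|_2^2$. ∎

*Proof of Theorem 3.* Hypotheses (A1)–(A3) have been verified. If (E) has no solution, then $\kappa\equiv0$ and (10) proves local optimality. The rest of (i) was proved in Subsection C.

Suppose that (E) is soluble, and put $\nu=2N$. The lower bound in (1) follows from (10) and assertion 1 of Lemma 1. The upper bound follows from assertion 2, on taking $\alpha=(\delta/C,1,1,0)$.

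For $(P_+)$, the extremal is a minimizer because $L_+\ge0$. Take an admissible process near enough to it that $\mathcal E\le1$ and assertion 3 applies. Comparing $x$ with $x^\alpha$, and $x^\alpha$ with $x^{(0,\beta_1,\beta_2,z_0)}$, gives $\operatorname{dist}(x,\mathcal F)\le K(\mathcal E+|\rho_0|)$. Therefore
$$
\operatorname{dist}(x,\mathcal F)^\nu\le K(\mathcal E^2+|\kappa|^2)\le KJ_+(x,u).
$$
For $\alpha=(\rho_0,1,1,0)$ we have $\operatorname{dist}(x^\alpha,\mathcal F)\ge|\rho_0|$ and $J_+\le2\pi(C|\rho_0|)^\nu$. Letting $\rho_0\to0$ excludes every smaller exponent. ∎

*Proof of the Corollary.* The pairs in question are instances of Theorem 3(ii), as Subsection E shows. Take $\varphi=\rho^{\nu-2}$, and note that $\nu-2$ is even and at least 2.

With running cost $L_+-\varphi$, the process $(x^\alpha,u^\alpha)$ has cost $2\pi(|\kappa|^2-\rho_0^{\nu-2})$. This is negative for small $\rho_0\neq0$.

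For an arbitrary admissible process within a small $\delta$, we have $|\rho_0|\le|\rho(t)|+\|g\|_1$ for all $t$. Hence $|\rho_0|^{\nu-2}\le K(\int\varphi\,dt+\mathcal E^2)$. By Lemma 1,
$$
4\pi|\kappa|^2\le K\delta^2\Big(\int_0^{2\pi}\varphi\,dt+\mathcal E^2\Big).
$$
When $K\delta^2\le1$, inequality (10) gives $J_-+\int\varphi\,dt\ge0$. ∎

### E. Choice of the parameters

Write $\operatorname{ord}_p$ for the exponent of a prime $p$ in an integer.

*Proof of Theorem 1.* Take $a=c=r=1$, $b=-1$ and $k=2\lambda+1$. Then $m=8\lambda+37$ and $h\le C$. With $Y=Z^2$, equation (E) reads
$$
X^2-2(2^\lambda Z)^2=1.
$$
The positive solutions of Pell's equation for 2 are given by $X_n+Z_n\sqrt2=(3+2\sqrt2)^n$, $n\ge1$. Each $X_n$ is odd, and $Z_{2n}=2X_nZ_n$. For odd $n$, the binomial theorem gives $Z_n\equiv2\pmod4$. Hence $\operatorname{ord}_2Z_n=1+\operatorname{ord}_2n$.

The least $n$ with $2^\lambda\mid Z_n$ is therefore $2^{\lambda-1}$. For this $n$,
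$$
2N=2(X_n^2+2Z_n^2)=2X_{2n}=(3+2\sqrt2)^{2^\lambda}+(3-2\sqrt2)^{2^\lambda}.
$$
The last term lies in $(0,1)$, so Theorem 3 gives the stated order. ∎

*Proof of Theorem 2.* (i) Take $k=0$, $c=r=1$, $a=-49^{\lambda_1+1}$ and $b=50\cdot25^{\lambda_2}$. Choose $\lambda_1,\lambda_2\ge0$ as large as possible subject to $|a|,b\le B$. With $Y=Z^2$, equation (E) becomes
$$
(7^{\lambda_1+1}X)^2-50(5^{\lambda_2}Z)^2=-1 .
$$
The positive solutions of the negative Pell equation for 50 are given by $X_n+Z_n\sqrt{50}=(7+\sqrt{50})^n$ with $n$ odd. Thus
$$
X_n=\sum_{l\text{ odd}}\binom nl7^l\,50^{(n-l)/2},\qquad Z_n=\sum_{l\text{ odd}}\binom nl7^{n-l}\,50^{(l-1)/2}.
$$
For $p=5,7$ and $l\ge3$ we have
$$
\operatorname{ord}_p\binom nl\ge\operatorname{ord}_pn-\operatorname{ord}_pl>\operatorname{ord}_pn-(l-1).
$$
So the term $l=1$ has strictly the least power of 7 in the first sum, and strictly the least power of 5 in the second. Hence $\operatorname{ord}_7X_n=1+\operatorname{ord}_7n$ and $\operatorname{ord}_5Z_n=\operatorname{ord}_5n$.

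It follows that (E) is soluble, and that its least solution has $n=7^{\lambda_1}5^{\lambda_2}$. By maximality,
$$
n>\frac{\sqrt B}{49}\cdot\frac{\sqrt{B/2}}{25}>\frac B{1750}.
$$
The first sum gives $X_n\ge14^n/2$. Therefore
$$
2N\ge\frac{2X_n^2}{B}\ge\frac{196^n}{2B}\ge\frac{e^{B/400}}{2B}.
$$

(ii) Take $k=0$, $r=4$ and $a,b,c>0$. The data and the formula for the extremal can be written down in polynomial time. By Theorem 3, the extremal of $(P_-)$ fails to be a local minimizer exactly when $aX^2+bY=c$ has a solution in positive integers. Deciding this is NP-complete, by the theorem of Manders and Adleman [17]; see also [18, Problem AN8]. ∎

For a concrete illustration take $a=-1$, $c=r=1$ and $k=0$. Then (E) is the negative Pell equation $X^2-bZ^2=-1$, and the order is $2(X^2+Z^2)$ at its least solution. Each problem below has 17 states, 33 controls and a non-negative second variation of nullity seven.

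| $b$ | Least solution $(X,Z)$ | Extremal of $(P_-)$ | Order |
|---|---|---|---|
| 2 | (1, 1) | not a local minimizer | 4 |
| 13 | (18, 5) | not a local minimizer | 698 |
| 29 | (70, 13) | not a local minimizer | 10,138 |
| 34 | none | local minimizer | — |
| 61 | (29718, 3805) | not a local minimizer | 1,795,275,098 |

For $b=34$ there is no solution because the continued fraction $\sqrt{34}=[5;\overline{1,4,1,10}]$ has even period.

## IV. CONCLUSION AND FUTURE WORK

### A. Conclusion

Under the hypotheses of [1], second order information proves local optimality when the family accounts for every null direction. With one additional null direction, the deciding order can be doubly exponential in the number of controls for bounded polynomial data, or exponential in the coefficients in fixed dimension. Any higher order extension of the test that is based on derivatives along the family must reach these orders to cover the examples.

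### B. Future Work

We have proved lower bounds only. We do not know an effective upper bound on the order in terms of the data, nor whether local optimality is decidable under (A1)–(A3). No attempt was made to minimize the number of states, and it would be useful to find the least number for which doubly exponential growth occurs.
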